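# A Short Proof of the Area Error Bounds for Federated ROC and PR Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Receiver Operating Characteristic (ROC) and Precision-Recall (PR) curves can be reconstructed from $Q$ quantiles of the scores in each class, and these quantiles can be gathered privately from distributed clients. Xu and Cormode bound the area between the true and reconstructed curves, with separate arguments for exact quantiles, approximate quantiles, and three ranges of the class ratio. We derive all of these bounds from one observation: the region between the two ROC curves is thin along every line of negative slope. Integrating over lines of one slope gives the ROC bound. Integrating over lines of another slope gives the PR bound for every class ratio at once. The argument needs no smoothness and applies unchanged under privacy noise. The Lipschitz assumption of the original theorem is used only to bound the mass of a short score interval.

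## 1 Introduction

When test data is spread over many clients, a server must evaluate a classifier without seeing individual scores or labels. Xu and Cormode [10] give a protocol that produces entire ROC and PR curves in this setting. The server aggregates score histograms, reads off $Q$ quantiles per class, and interpolates between them. Accuracy is measured by the Area Error (AE), the $L_1$ distance between the true and estimated curves.

Let $n^+$ and $n^-$ be the class sizes, let $r=n^+/n^-$, and put $\kappa=\max(1,1/r)$. The main result of [10] consists of the following bounds, where $\tilde O$ hides logarithmic factors.

| Source of the quantiles | Score distributions | ROC error | PR error |
|---|---|---|---|
| Exact | arbitrary | $O(1/Q)$ | not stated |
| Approximate, or secure aggregation | $O(1)$-Lipschitz | $O(1/Q)$ | $\tilde O(\kappa/Q)$ |
| Distributed $\varepsilon$-differential privacy (expected error) | $O(1)$-Lipschitz | $\tilde O\big(\frac1Q+\frac1{n^+\varepsilon}+\frac1{n^-\varepsilon}\big)$ | $\tilde O\big(\frac\kappa Q+\frac1{n^+\varepsilon}+\frac1{n^-\varepsilon}\big)$ |

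The factor $\kappa$ combines their two regimes: it is at most $10$ under mild imbalance ($r\ge0.1$) and equals $1/r$ under extreme imbalance. Section 6 comments on their footnote about extreme imbalance under privacy.

The original analysis handles exact quantiles by summing trapezoids in two worst-case configurations, the second in an appendix. For approximate quantiles it starts afresh, with two lemmas on compositions of inverse functions. It then bounds the precision error separately for $r=1$, $r>1$ and $r<1$, and revisits the lemmas to add noise. We replace these steps with a single lemma, whose proof is a short geometric observation followed by two integrals.

**Contributions.**

1. We bound both Area Errors by the uniform errors of the two estimated distribution functions, for arbitrary distributions and class ratios (Lemma 1).
2. We deduce every bound in the table for the same protocol, with explicit constants (Theorems 2 and 5). The missing entry comes out as $O(\kappa\log Q/Q)$.
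3. Under privacy, the proof accounts for the noisy class sizes, the consistency post-processing, and the dependence of the selected bins on the noise.

**Outline.** Section 2 credits earlier work. Sections 3 and 4 fix notation and recall the protocol. Section 5 contains the whole proof, which uses no result of [10]. Section 6 examines assumptions and tightness, and Section 7 concludes.

## 2 Related Work

The protocol and the theorem are due to Xu and Cormode [10]. Cormode and Markov [3] earlier used federated histograms to estimate scalar metrics such as AUC. Measuring quantile error in rank rather than in score, as we do, is standard for quantile summaries [6].

The closest precedent for our argument is Lemma 1 of Hajek and Kang [7]. They bound the Lévy distance between two ROC curves by the uniform distance between the underlying distribution functions, by comparing the curves at a common threshold. Classically, the Lévy metric measures the gap between monotone graphs along lines of slope $-1$ [9]. These two facts already give the ROC half of our Lemma 1 up to a constant, and we borrow the common-threshold comparison. Our addition is to let the slope vary. At slope $-1/r$, the same comparison controls the PR curve through the correspondence between ROC and PR space [4]. We have not seen this step elsewhere. Beare and Kaji [1] also study ROC curves in $L_1$, with the different aim of proving limit theorems under sampling.

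Our treatment of noise is standard. It combines the exponential-moment analysis of tree mechanisms [2, 5] with the fact, due to Hay et al. [8], that least-squares post-processing does not increase the variance of a range count. We include a full proof.

## 3 Preliminaries

Scores lie in $[0,1]$, with distribution functions (CDFs) $\Phi^+$ and $\Phi^-$ for the positive and negative classes. Following [10], the distributions are **$\ell$-well-behaved** if both CDFs are $\ell$-Lipschitz.

The **ROC curve** is traced by $(F(s),T(s))$, where $F=1-\Phi^-$ and $T=1-\Phi^+$. Ties are drawn as straight segments, as usual. Formally, we also admit randomized thresholds $(s,\theta)$ with $\theta\in[0,1]$, at which every CDF $\Phi$ takes the value $\theta\Phi(s-)+(1-\theta)\Phi(s)$. A uniform bound on the difference of two CDFs extends to these thresholds by taking limits and averages. The curve is then a continuous monotone path from $(0,0)$ to $(1,1)$. We read it along the two axes as
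$$
\mathrm{ROC}(f)=\max\{T(s):F(s)\le f\},\qquad G(t)=\min\{F(s):T(s)\ge t\}.
$$
Outside a countable set, these equal $T(F^{-1}(f))$ and $F(T^{-1}(t))$ for any choice of inverses.

The **PR curve** gives the precision at recall $t\in(0,1]$:
$$
P(t)=\frac{tn^+}{tn^++G(t)n^-}=\frac{t}{t+G(t)/r}.
$$

Hats denote the same objects built from estimated CDFs $\hat\Phi^\pm$ and an estimated ratio $\hat r>0$. The **Area Errors** are
$$
\mathrm{AE}_{\mathrm{ROC}}=\int_0^1|\mathrm{ROC}(f)-\widehat{\mathrm{ROC}}(f)|\,df,\qquad
\mathrm{AE}_{\mathrm{PR}}=\int_0^1|P(t)-\hat P(t)|\,dt.
$$
Both are at most $1$.

## 4 Federated ROC and PR Curves

The protocol of [10] treats the two classes alike. We describe it for one class, with CDF $\Phi$ and size $m\in\{n^+,n^-\}$.

### 4.1 From Quantiles to Curves

Let $Q\ge2$ and $p_i=i/(Q-1)$ for $0\le i\le Q-1$. The server obtains *knots* $q_0\le\dots\le q_{Q-1}$, where $q_i$ estimates the $p_i$-quantile. It interpolates the points $(q_i,p_i)$ monotonically, for example linearly or by monotone cubics, to get a CDF $\hat\Phi$. We use only that
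$$
p_i\le\hat\Phi(s)\le p_{i+1}\qquad\text{whenever } q_i\le s<q_{i+1}, \tag{1}
$$
where $q_{-1}=-\infty$, $q_Q=\infty$, $p_{-1}=0$ and $p_Q=1$.

The knots have **rank error** at most $\rho\ge 0$ if
$$
\Phi(q_i-)-\rho\le p_i\le\Phi(q_i)+\rho\qquad\text{for all } i. \tag{2}
$$
Exact quantiles have $\rho=0$, even when scores are tied.

### 4.2 From Histograms to Quantiles

Clients count their scores in a tree of bins with levels $1,\dots,h$, where level $k$ has $b^k$ bins of equal width. The branching factor $b$ is constant and $h=\lceil\log_bQ\rceil+O(1)$, with $B=b^h\ge Q$ leaves.

Under **secure aggregation (SA)**, the server learns the exact total counts. Under **distributed differential privacy (DDP)**, each total carries independent Laplace or discrete Laplace noise of scale $\sigma=h/\varepsilon$, that is, with density or mass proportional to $e^{-|x|/\sigma}$. The server may then enforce consistency by least squares [8]. This is the orthogonal projection $\Pi$ onto the trees in which each parent count is the sum of its children.

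Let $C_j$ be the true count in the first $j$ leaves. This prefix is a disjoint union of at most $bh$ bins, at most $b$ per level. Adding their reported counts gives an estimate $\hat C_j$, with $\hat C_0=0$. The estimated class size is $\hat m=\hat C_B$, and $\hat r=\hat n^+/\hat n^-$.

The server places the knots in order, with $q_i$ anywhere in a leaf $j$ such that
$$
\hat C_{j-1}\le p_i\hat m\le\hat C_j. \tag{3}
$$
If $\hat m>0$, the first $j\ge1$ with $\hat C_j\ge p_i\hat m$ qualifies, even if the noisy prefix counts are not monotone. If $\hat m\le0$ for either class, the server may output any curves with values in $[0,1]$.

## 5 Analysis of Area Error

We first pass from CDF error to area, then from rank error to CDF error, and finally from histograms to rank error.

### 5.1 Slicing the Region Between the Curves

**Lemma 1 (Slicing).** *Suppose $|T-\hat T|\le\alpha^+$ and $|F-\hat F|\le\alpha^-$ at every threshold, where $\alpha^\pm>0$. Put $\delta=\max(\alpha^+,\alpha^-/r)$ and $\ln_+x=\max(0,\ln x)$. Then*
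$$
\mathrm{AE}_{\mathrm{ROC}}\le\alpha^++\alpha^-,\qquad
\mathrm{AE}_{\mathrm{PR}}\le\delta\Big(2+\ln_+\frac1\delta\Big)+\Big|\frac r{\hat r}-1\Big|.
$$

*Proof.* The region under the true ROC curve is
$$
R=\{(f,t)\in[0,1]^2:\ F(s)\le f\text{ and }T(s)\ge t\text{ for some threshold }s\}.
$$
Equivalently, $R=\{t\le\mathrm{ROC}(f)\}=\{f\ge G(t)\}$. Define $\hat R$ likewise, and let $D$ be the set of points in exactly one of $R$ and $\hat R$.

Fix $\lambda>0$ and slice $D$ along the lines $t+f/\lambda=z$. Write $D_z$ for the set of $t$-coordinates in a slice, and $|D_z|$ for its measure. We claim that
$$
|D_z|\le\max(\alpha^+,\alpha^-/\lambda). \tag{4}
$$
Take $(f,t)\in D$, and a threshold $s$ that places it in $R$ or in $\hat R$. Then $F(s)$ and $\hat F(s)$ are both at most $f+\alpha^-$, and $T(s)$ and $\hat T(s)$ are both at least $t-\alpha^+$. So any point $(f+\lambda d,\,t-d)$ of the square with $d\ge\max(\alpha^+,\alpha^-/\lambda)$ lies in both regions, and hence outside $D$. This bounds the diameter of $D_z$ and proves (4).

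*ROC curve.* Take $\lambda=\alpha^-/\alpha^+$. Since $df=\lambda\,dz$ at fixed $t$,
$$
\mathrm{AE}_{\mathrm{ROC}}=\operatorname{area}(D)=\lambda\int_0^{1+1/\lambda}|D_z|\,dz\le(\lambda+1)\alpha^+=\alpha^++\alpha^-.
$$

*PR curve.* Take $\lambda=r$, so that the precision at $(f,t)$ is $t/z$. Suppose first that $\hat r=r$. We may assume $\delta\le1$, since the bound is otherwise trivial. At fixed $t$, the gap $|P(t)-\hat P(t)|$ is the integral of $(t/z^2)\,dz$ across $D$. As $D_z\subseteq[0,\min(z,1)]$, exchanging the integrals and using (4) gives
$$
\mathrm{AE}_{\mathrm{PR}}=\int_0^\infty\!\!\int_{D_z}\frac{t}{z^2}\,dt\,dz
\le\int_0^\infty\frac{\min(z,\delta)\,\min(z,1)}{z^2}\,dz
=\delta+\delta\ln\frac1\delta+\delta.
$$
Using $\hat r$ in place of $r$ changes $\hat P(t)$ from $1/(1+x)$ to $1/(1+cx)$, where $x=\hat G(t)/(rt)$ and $c=r/\hat r$. The change has size $|c-1|\,x/((1+x)(1+cx))\le|c-1|$. ∎

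**Remark.** When $\lambda=r$, the quantity $n^+z=tn^++fn^-$ is the number of examples predicted positive. The slices are therefore the lines on which the denominator of precision is constant. This is why no cases on $r$ arise.

### 5.2 Bounds for Exact and Approximate Quantiles

**Theorem 2 (AE-Quantiles).** *Suppose the knots of the two classes have rank errors at most $\rho^+$ and $\rho^-$, and put $\alpha^\pm=\frac1{Q-1}+\rho^\pm$. For arbitrary score distributions,*
$$
\mathrm{AE}_{\mathrm{ROC}}\le\alpha^++\alpha^-,\qquad
\mathrm{AE}_{\mathrm{PR}}\le(2+\ln Q)\max\Big(\alpha^+,\frac{\alpha^-}r\Big)+\Big|\frac r{\hat r}-1\Big|.
$$

*Proof.* In either class, if $q_i\le s<q_{i+1}$, then (2) gives $p_i-\rho\le\Phi(s)\le p_{i+1}+\rho$. By (1), $|\Phi(s)-\hat\Phi(s)|\le\frac1{Q-1}+\rho$. Apply Lemma 1, noting that $\delta\ge1/Q$. ∎

Exact quantiles have $\rho^\pm=0$. The approximate quantiles of [10] lie within $O(1/Q)$ of exact ones, so they have $\rho^\pm=O(1/Q)$ when the distributions are $O(1)$-well-behaved. In both settings $\hat r=r$, and Theorem 2 gives
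$$
\mathrm{AE}_{\mathrm{ROC}}=O(1/Q),\qquad \mathrm{AE}_{\mathrm{PR}}=O(\kappa\log Q/Q).
$$
This proves the theorems ROC-AE-ExactQ, ROC-AE-ApproxQ and PR-AE-ApproxQ of [10].

### 5.3 Bounds under Secure Aggregation and Differential Privacy

Let $\mu$ be the largest fraction of either class that falls in one leaf. Let $\eta$ be the largest prefix error $|\hat C_j-C_j|$ over all $j$ and both classes. Under SA, $\eta=0$.

**Lemma 3.** *In a class of size $m$, knots chosen by (3) have rank error at most $\mu+2\eta/m$.*

*Proof.* Let $q_i$ lie in leaf $j$. By (3) and $|\hat m-m|\le\eta$,
$$
\begin{aligned}
m\Phi(q_i-)&\le C_j\le \hat C_{j-1}+\eta+\mu m\le p_im+2\eta+\mu m,\\
m\Phi(q_i)&\ge C_{j-1}\ge \hat C_j-\eta-\mu m\ge p_im-2\eta-\mu m.
\end{aligned}
$$
Dividing by $m$ gives (2). ∎

**Lemma 4.** *Under DDP, with or without least-squares post-processing,*
$$
\mathbb E\,\eta\le\sigma\sqrt{2bh}\,\ln(8B)=O(\varepsilon^{-1}\log^{5/2}Q).
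$$

*Proof.* Let $Z$ be the noise vector of a class. Without post-processing, $\hat C_j-C_j=\langle w,Z\rangle$, where $w$ is the indicator vector of at most $bh$ bins. The orthogonal projection $\Pi$ fixes the true counts, so post-processing only replaces $w$ by $\Pi w$. Either way, $\|w\|_2^2\le bh$.

For $|u|<1/\sigma$ we have $\mathbb E\,e^{uZ_k}\le(1-\sigma^2u^2)^{-1}$. This is an equality for Laplace noise. For discrete Laplace noise, summing two geometric series gives $\big(1-\sinh^2\frac u2\big/\sinh^2\frac1{2\sigma}\big)^{-1}$, which is no larger because $\sinh$ is convex on $[0,\infty)$.

Take $\tau=1/(\sigma\sqrt{2bh})$. By independence,
$$
\mathbb E\,e^{\pm\tau\langle w,Z\rangle}\le\prod_k(1-\sigma^2\tau^2w_k^2)^{-1}\le(1-\sigma^2\tau^2\|w\|_2^2)^{-1}\le2.
$$
Summing over two signs, two classes and $B$ prefixes, Jensen's inequality gives $e^{\tau\mathbb E\eta}\le\mathbb E\,e^{\tau\eta}\le8B$. ∎

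**Theorem 5 (AE-SA and AE-DDP).** *Put $\gamma=\frac1{Q-1}+\mu$ and $\nu=\frac\eta{n^+}+\frac\eta{n^-}$. Every run of the protocol satisfies*
$$
\mathrm{AE}_{\mathrm{ROC}}\le2\gamma+2\nu,\qquad
\mathrm{AE}_{\mathrm{PR}}\le(2+\ln Q)\Big(\kappa\gamma+\frac{2\eta}{n^+}\Big)+2\nu. \tag{5}
$$
*Consequently, for $O(1)$-well-behaved distributions, the errors under SA are $O(1/Q)$ and $O(\kappa\log Q/Q)$, and under DDP*
$$
\mathbb E\,\mathrm{AE}_{\mathrm{ROC}}=\tilde O\Big(\frac1Q+\frac1{n^+\varepsilon}+\frac1{n^-\varepsilon}\Big),\qquad
\mathbb E\,\mathrm{AE}_{\mathrm{PR}}=\tilde O\Big(\frac\kappa Q+\frac1{n^+\varepsilon}+\frac1{n^-\varepsilon}\Big).
$$

*Proof.* We may assume $\nu<1/2$, since otherwise both bounds in (5) are at least $1$. Then $\hat n^\pm>n^\pm/2$, so
$$
\Big|\frac r{\hat r}-1\Big|=\frac{|\hat n^-/n^--\hat n^+/n^+|}{\hat n^+/n^+}\le2\nu.
$$
By Lemma 3, Theorem 2 applies with $\alpha^\pm=\gamma+2\eta/n^\pm$. Since $rn^-=n^+$, we have $\max(\alpha^+,\alpha^-/r)=\kappa\gamma+2\eta/n^+$. This proves (5).

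For $\ell$-well-behaved distributions, $\mu\le\ell/B\le\ell/Q$, so $\gamma=O(1/Q)$ when $\ell=O(1)$. Under SA, set $\eta=0$. Under DDP, the bounds in (5) are affine in $\eta$, so take expectations and apply Lemma 4. ∎

## 6 Discussion

**A Weaker Assumption.** Xu and Cormode ask whether the Lipschitz condition can be relaxed. By (5), it suffices that each leaf holds an $O(1/Q)$ fraction of each class. A finite dataset can meet this condition, whereas its empirical CDF is a step function and is never Lipschitz.

**Area Versus Pointwise Error.** The analysis of approximate quantiles in [10] bounds the vertical gap between the curves. For this it uses accurate quantiles at every level in $[0,1]$, which accuracy at the $Q$ knots does not imply. For example, let the positives be uniform on $[\frac13,\frac23]$ and the negatives uniform on the rest of $[0,1]$. These distributions are $3$-well-behaved, and $\mathrm{ROC}(f)$ jumps from $0$ to $1$ at $f=\frac12$. For even $Q$, linear interpolation of exact quantiles gives a continuous estimate, so the supremum of the vertical gap is at least $\frac12$. Slanted slices are unaffected by such jumps.

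**Tightness.** Let the positives be uniform on $[\frac12,\frac34]$. Spread a fraction $1-\frac1{Q-1}$ of the negatives uniformly on $[0,\frac14]$, and the rest uniformly on either $[\frac14,\frac12]$ or $[\frac34,1]$. The two inputs admit the same exact knots. Their ROC curves are $\frac1{Q-1}$ apart in area, and their PR curves are $\delta\ln(1+1/\delta)$ apart, where $\delta=\frac1{r(Q-1)}$. Any reconstruction from these knots incurs at least half of each distance on one of the inputs. Thus, for $r\le1$ and $\delta\le1$, both the factor $1/r$ and the logarithm in Lemma 1 are necessary.

**Extreme Imbalance under Privacy.** A footnote in [10] writes the private PR bound for $r\ll1$ as $\tilde O(1/(Qr)+1/(n\varepsilon))$. Theorem 5 proves this with $n=n^+$, the size of the rare class.

The bound cannot hold with $n=n^++n^-$. Take negatives uniform on $[\frac13,\frac23]$, and positives uniform on either $[0,\frac13]$ or $[\frac23,1]$. The two PR curves are at least $1-r$ apart. The count vectors differ by at most $2hn^+$ in $\ell_1$ norm, so under Laplace noise the output distributions agree within a factor $e^{2n^+\varepsilon}$. One of the inputs therefore has expected error at least $\frac12(1-r)e^{-2n^+\varepsilon}$. This stays bounded away from zero if we fix $n^+$ and $\varepsilon$, set $Q=n^2$, and let $n^-\to\infty$.

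**Limitations.** We have not optimized constants or logarithms. Lemma 4 pays $\log^{5/2}Q$ to control all prefixes together, whereas the variance calculation in [10] gives $\log^{3/2}Q$ for one fixed prefix. The $\tilde O$ in the theorem absorbs this difference. Also, [10] does not spell out its consistency step, and we have taken it to be the least-squares method that it cites. Inequality (5) holds for any other post-processing, with $\eta$ the resulting prefix error.

## 7 Conclusion

The Area Error guarantees for federated ROC and PR curves all follow from the slice bound (4). Exact quantiles, histogram binning and privacy noise enter only through their rank error and the estimated class ratio. The true class ratio enters as the slope of the slices.
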